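# Entropy and the time needed to generate products in a group

Claude

*Autonomous unpublished manuscript*

### ABSTRACT.

Let $S_n$ be the product of $n$ iid random variables that take $m$ values in an arbitrary group. We derive an algorithm that, given an upper bound $h\ge1$ on the entropy of $S_n$, generates $S_n$ to within total variation distance $\varepsilon$. The expected number of group multiplications is at most $m+h^2/\varepsilon$, times a factor polylogarithmic in $mn/\varepsilon$. In every finite group $G$, the cost is thus polynomial in $m$, $\log|G|$, $\log n$ and $1/\varepsilon$. Conversely, for $\varepsilon\le1/8$, the entropy is a lower bound, up to logarithmic terms, for any method that builds its output from the $m$ values by group operations.

### INTRODUCTION.

Let $g_1,\dots,g_m$ be elements of a group $G$, not necessarily distinct, and let $X_1,X_2,\dots$ be iid, with $g_i$ chosen with probability $p_i>0$. Suppose that we need a copy of
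$$S_n=X_1X_2\cdots X_n$$
for a value of $n$ so large that the factors cannot be listed. Devroye (1988) asked when a sum can be generated much faster than its terms. For sums of uniform random variables he achieved bounded expected time; see also Devroye (1986, section 14.4).

Two devices are used there. The first replaces the terms by multinomial counts, which requires commutativity. It also underlies the algorithms of Biswas, Pyne and Rubinfeld (2022) for walks on abelian Cayley graphs of small degree. The second is a local limit theorem, which requires that we understand the law of $S_n$. Such theorems are known for special noncommutative groups (see Diaconis and Hough, 2021), but not for groups in general.

For general finite groups, fast algorithms are known for the uniform law. Babai (1991) generated nearly uniform elements with a number of operations polynomial in $\log|G|$. For later work, see Celler et al. (1995), Dixon (2008), and Marcinkowski and Mizerka (2025). These methods do not produce $S_n$ before the walk has mixed, and the mixing time can be exponential in $\log|G|$. I know of no earlier algorithm that covers all finite groups and all $n$ at a cost polynomial in $\log|G|$ and $\log n$, even for $m=2$ and a fixed small error.

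We will see that, up to a square, the cost is governed by the Shannon entropy $H(S_n)$. Logarithms are natural unless a base is shown. Group multiplications, uniform random variates and the usual operations on real numbers each take one time unit.

**Theorem 1.**

*Let $n\ge2$, $0<\varepsilon\le1/2$ and $\Lambda=\log(mn/\varepsilon)$. Given any $h\ge H(S_n)$, the algorithm below returns an element whose law is within total variation distance $\varepsilon$ of that of $S_n$. The expected number of group multiplications is at most*
$$C\left(m\Lambda^2+\frac{(h+\Lambda)^2\Lambda^7}{\varepsilon}\right),$$
*where $C$ is an absolute constant. The expected time is at most a constant times $\Lambda$ times this bound.*

No symmetry or mixing condition is imposed, and the $p_i$'s can be arbitrarily small. The algorithm only multiplies. It never inverts, compares or inspects an element.

In a finite group we can take $h=\log|G|$. This covers products of permutations, products of invertible matrices over finite rings, and random affine recursions modulo an integer with invertible multipliers.

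For $d\times d$ unitriangular integer matrices with entries bounded by $b\ge1$, the entries of $S_n$ are at most $d(ndb)^d$ in absolute value, so we can take $h=O(d^3\log(ndb))$. This covers the signed area of a planar lattice walk with finitely many possible steps. It also covers the sum of the values of an integer polynomial along such a walk on the integers.

Theorem 2 below shows that, in every group and for every step distribution, building $S_n$ from the $g_i$'s with error at most $1/8$ takes $\Omega(H(S_n)/\log(2mn))-1$ operations. Theorem 3 shows that the exponents in $m+h^2/\varepsilon$ cannot be lowered by algorithms that only multiply and never inspect the group. Theorem 4 treats Markov dependent factors in finite groups. Unlike Devroye's generator, ours is not exact.

### THE GENERAL STRATEGY.

We may assume that the $g_i$'s generate $G$. To keep track of the number of factors, we work in $\Gamma=G\times\mathbb Z$ with the elements $(g_i,1)$. The second coordinate is called the length.

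Summable functions on $\Gamma$ are multiplied by convolution. An element of $\Gamma$ is identified with the unit mass at that element, and $1$ also denotes the identity. The $\ell^1$ norm satisfies $\|\alpha\beta\|\le\|\alpha\|\|\beta\|$, and the total variation distance between laws $\alpha$ and $\beta$ is $\|\alpha-\beta\|/2$.

A *pool* is a list of $N$ particles $(x_i,w_i)$, with values $x_i\in\Gamma$ and weights $w_i>0$. Its total weight and its *rate operator* are
$$W=\sum_iw_i,\qquad L=\sum_iw_i(x_i-1).$$
Its *resolvent* is
$$R=(1-L)^{-1}=\int_0^\infty e^{-t}e^{tL}\,dt=\sum_{j=0}^\infty\frac1{W+1}\left(\frac{W}{W+1}\right)^j\left(\sum_i\frac{w_i}{W}x_i\right)^j .$$
This is the law of a product of iid draws from the pool, the number of draws being geometric with mean $W$.

For $1\le k\le n$, let $R_0$ be the resolvent of the pool with particles $((g_i,1),kp_i)$. It is the law of $(S_T,T)$, where $T$ is an independent geometric random variable with mean $k$. We would like to reduce the total weight to a constant without losing access to $R_0$.

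To do so, we repeatedly take a weight $\eta$ from each of two values $x$ and $y$, and give weight $\eta$ to $xy$. This costs one multiplication and changes $L$ by
$$\eta\left[(xy-1)-(x-1)-(y-1)\right]=\eta(x-1)(y-1).$$
The merges will have two properties.

A. On average, they give $dL/ds=L^2$. Along this flow, $L(1-(1-s)L)^{-1}$ is constant, and the total weight is below $2$ at time $s=1/2$.

B. The bias of one merge is of second order in $(x-1)(y-1)$. Its size is controlled by the entropy of the resolvent.

The flow in A is Smoluchowski's coagulation equation with constant kernel (see Aldous, 1999), here in a noncommutative group. Our rule for merging particles of unequal weights is that of the super-droplet method of Shima et al. (2009). The use of unbiased sparse updates with a martingale analysis follows Kyng and Sachdeva (2016) and Cohen et al. (2018). Those authors obtain spectral approximations of explicitly given graphs. Our graph is too large to write down, and we need total variation.

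The procedure SEGMENT$(k)$ of the next section carries out this plan. It has an integer parameter $M\ge4$. Put
$$\lambda=\lceil\log_2(n+1)\rceil,\qquad N^*=m+2\lambda M,\qquad Q_k=\tfrac12(1+R_0).$$

**Lemma 1.**

*Let $1\le k\le n$ and $h\ge H(S_n)$. For an integer $r\ge1$, define*
$$K=3r\left(16h+16\lambda+\log(m+1)\right)+\tfrac32\log(2N^*+2).$$
*The total variation distance between the law of SEGMENT$(k)$ and $Q_k$ is at most*
$$\frac{5280K^2\lambda}{M}+8\cdot3^{-r}.$$
*On average, the procedure uses $O(\lambda N^*)$ multiplications and $O(\lambda N^*\log N^*)$ time.*

Segments of random length are assembled into a product of length $n$ as follows.

**The main generator.**

[SET-UP]

Set $h\leftarrow\min(h,n\log m)$, $\delta\leftarrow\varepsilon/(17\lambda)$ and $r\leftarrow\lceil\log_3(16/\delta)\rceil$. Let $M\ge4$ be the smallest power of two for which $5280K^2\lambda/M\le\delta/2$.

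[GENERATOR]

```
S ← identity of G,  k ← n
REPEAT
    (g, j) ← SEGMENT(k)
    IF j ≤ k THEN  S ← S g,  k ← k − j
UNTIL k = 0
RETURN S
```

**Proof of Theorem 1.**

The new value of $h$ is still an upper bound on $H(S_n)$. By Lemma 1, each call of SEGMENT has error at most $\delta\le1/34$.

Consider first the ideal algorithm, in which each call has law $Q_k$. Given all the lengths, the accepted segments are independent products of the $X_i$'s, and their lengths add up to $n$. So the ideal algorithm returns $S_n$ exactly.

There are $\lceil k/2\rceil\ge(k+1)/3$ integers in $(k/2,k]$. Under $Q_k$, the length takes each of these values with probability at least $1/(2e(k+1))$. With probability at least $1/(6e)>1/17$, a call therefore reduces the number of binary digits of $k$. Since $n$ has $\lambda$ digits, the expected number of calls is at most $17\lambda$ for the ideal algorithm, and at most $34\lambda$ for the real one. Coupling the two algorithms call by call shows that they disagree with probability at most $17\lambda\delta=\varepsilon$.

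Finally, $r$ and $\lambda$ are $O(\Lambda)$, and $K=O(\Lambda(h+\Lambda)+\log M)$. Hence
$$M=O\left((h+\Lambda)^2\Lambda^4/\varepsilon\right),\qquad\log N^*=O(\Lambda).$$
The expected number of multiplications is $O(\lambda^2N^*)=O(m\lambda^2+M\lambda^3)$. The time bound has one more factor $\log N^*$. ■

### THE ALGORITHM.

Below, $N$ and $W$ always refer to the current pool. Weights are kept at or below the cap
$$c(W)=2^{\lceil\log_2(W+1)\rceil}/M,$$
which satisfies $(W+1)/M\le c(W)<2(W+1)/M$.

**The procedure SEGMENT(k).**

```
Form the pool of particles ((g_i, 1), k p_i), 1 ≤ i ≤ m.  Set s ← 0.
REPEAT
    WHILE some particle has weight above c(W) DO
        Replace it by two copies, each of half the weight.
    Generate a standard exponential E.  Set s ← s + E/(2NW).
    IF s < 1/2 THEN
        Draw I with probabilities w_i/W, and J uniformly from 1,...,N.
        IF I = J THEN
            x_I ← x_I x_I,  w_I ← w_I/2
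        ELSE IF w_J < w_I, or w_J = w_I and J < I, THEN
            x_J ← x_I x_J  or  x_J ← x_J x_I, according to a fair coin
            w_I ← w_I − w_J   (delete particle I if its weight is 0)
UNTIL s ≥ 1/2
x ← identity of Γ
WHILE a new uniform [0,1] variate is below W/(W+2) DO
    Draw I with probabilities w_i/W.  Set x ← x x_I.
RETURN x
```

Products of length above $n$ need not be evaluated. They can simply be marked as too long, since the main generator discards any segment that contains one.

The pool is a Markov jump process in the time $s\in[0,1/2]$. We take it to be right continuous, with the splits performed instantly. Splits do not change $L$ or $W$.

For $i\ne j$, the product $x_ix_j$ is formed at rate $\rho_{ij}=\max(w_i,w_j)$ and receives weight $\eta_{ij}=\min(w_i,w_j)$. For $i=j$, the rate is $\rho_{ii}=2w_i$ and the weight is $\eta_{ii}=w_i/2$. In both cases, $W$ decreases by $\eta_{ij}$, and $L$ changes by
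$$\Delta_{ij}=\eta_{ij}(x_i-1)(x_j-1).$$
Since $\rho_{ij}\eta_{ij}=w_iw_j$ for all $i$ and $j$, we have
$$\sum_{i,j}\rho_{ij}\eta_{ij}=W^2,\qquad\sum_{i,j}\rho_{ij}\Delta_{ij}=L^2.\tag{1}$$
Given the final pool, the returned element has law $(1-L/2)^{-1}$.

**Lemma 2.**

*At all times, $N\le N^*$ and $\max_iw_i\le2(W+1)/M$. Furthermore,*
$$\mathbf E\int_0^{1/2}(W_s+1)\,ds\le2\lambda.$$

**Proof of Lemma 2.**

The bound on the weights is enforced by the splits. The initial splits turn a particle of weight $w$ into at most $1+2w/c(k)$ particles, so they leave at most $m+2M$ particles in all.

A merge increases neither $N$ nor the largest weight. It lowers $W$ by less than $(W+1)/2$, because $M\ge4$. Thus the cap is either unchanged or halved. If it is halved, fewer than $M$ particles exceed the new cap, and each of them is split once. Since $0<W\le n$, the cap is halved at most $\lambda-1$ times. Hence $N\le m+(\lambda+1)M\le N^*$. In particular, the total jump rate is bounded.

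By (1), the drift of $\log(W+1)$ is at most $-W^2/(W+1)\le-(W-1)$. Dynkin's formula gives
$$\mathbf E\int_0^{1/2}(W_s-1)\,ds\le\log(k+1).$$
Now use $\log(k+1)+1\le2\lambda$. ■

Pairs $(I,J)$ are drawn at rate $2NW$, so their expected number is at most $4\lambda N^*$. The last loop takes $\mathbf EW_{1/2}/2\le2\lambda$ multiplications on average, because $W$ is nonincreasing. If the weights are stored in a balanced binary tree with subtree sums and maxima, each draw, merge or split takes time $O(\log N^*)$. This proves the cost bounds in Lemma 1.

### PROOF OF LEMMA 1.

For a pool with rate operator $L$ and resolvent $R$, let $q_t=e^{tL}$. This is the law at time $t$ of a walk that multiplies by $x_i$ at rate $w_i$. For $x\in\Gamma$, define $a(x),b(x)\ge0$ by
$$a(x)^2=\int_0^\infty e^{-t}\|q_{t/2}(x-1)\|^2dt,\qquad b(x)^2=\int_0^\infty e^{-t}\|(x-1)q_{t/2}\|^2dt.$$
These numbers measure how well one can detect an extra factor $x$ at the right or left end of the walk.

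Bounding such distances by entropy increments is a known technique in the study of harmonic functions; see Erschler and Karlsson (2010) and Benjamini et al. (2015). We need the following form.

**Lemma 3.**

*For every pool,*
$$\sum_iw_i\,a(x_i)^2\le4H(R),\qquad\sum_iw_i\,b(x_i)^2\le4H(R).$$

**Proof of Lemma 3.**

The function $F(t)=H(q_t)$ is finite, since the walk takes a Poisson number of steps from a finite set. Also $F(0)=0$. We have $q_{t+u}=\sum_zq_u(z)\,q_tz$, and every translate $q_tz$ has entropy $F(t)$. Writing KL for the Kullback-Leibler divergence and using Pinsker's inequality, we obtain
$$F(t+u)-F(t)=\sum_zq_u(z)\,\mathrm{KL}(q_tz\,\|\,q_{t+u})\ge\frac12\sum_zq_u(z)\|q_tz-q_{t+u}\|^2.$$
In particular, $F$ is nondecreasing.

Now $q_u\ge ue^{-Wu}\sum_iw_ix_i$, and $q_{t+u}\to q_t$ in norm as $u\downarrow0$. Therefore, at almost every $t$,
$$2F'(t)\ge\psi(t):=\sum_iw_i\|q_t(x_i-1)\|^2.$$
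It follows that $\int_0^t\psi\le2F(t)$. By Fubini's theorem and the concavity of entropy,
$$\sum_iw_ia(x_i)^2=\int_0^\infty e^{-t}\int_0^t\psi(u/2)\,du\,dt\le4\int_0^\infty e^{-t}F(t)\,dt\le4H(R).$$
For the second inequality, use $q_{t+u}=\sum_zq_u(z)\,zq_t$ instead. ■

The next lemma bounds the bias of one merge. It does not assume that the merge is small.

**Lemma 4.**

*Let two pools have rate operators $L$ and $L+\Delta$, where $\Delta=\eta(x-1)(y-1)$ and $\eta>0$. Let $R$ and $R'$ be their resolvents, and let $a,b$ refer to the first pool. Then*
$$\|R'-R-R\Delta R\|\le5\eta^2a(x)^2b(y)^2.$$

**Proof of Lemma 4.**

Write $R=\int_0^\infty e^{-t}q_{t/2}q_{t/2}\,dt$. By the Cauchy-Schwarz inequality,
$$\|R(x-1)\|\le a(x),\qquad\|(y-1)R\|\le b(y),\qquad\|(y-1)R(x-1)\|\le a(x)b(y).$$
Put $\theta=\eta a(x)b(y)$, so that $\|R\Delta R\|\le\theta$. If $\theta>4/5$, we use the fact that $R$ and $R'$ are probability measures. The norm to be estimated is then at most $2+\theta\le5\theta^2$.

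Assume that $\theta\le4/5$. The resolvent identity $R'=R+R\Delta R'$ gives
$$\|(y-1)R'\|\le b(y)+\theta\|(y-1)R'\|,$$
and thus $\|(y-1)R'\|\le5b(y)$. The same identity gives
$$R'-R-R\Delta R=R\Delta R\Delta R'=\eta^2\,[R(x-1)]\,[(y-1)R(x-1)]\,[(y-1)R'].$$
The norm of the right side is at most $5\theta^2$. ■

Lemma 3 involves the entropy of the current pool, whereas we only have a bound on $H(S_n)$. In an infinite group, closeness in total variation does not by itself transfer such a bound. The next lemma provides the transfer. Its stopping argument is modeled on the inequalities of Ottaviani and of Hoffmann-Jørgensen (1974).

**Lemma 5.**

*Let $Z_1,Z_2,\dots$ be iid with values in a finite subset $A$ of a group, and let $T$ be an independent nonnegative integer-valued random variable. Let $B$ be a finite set such that*
$$\mathbf P(Z_{t+1}\cdots Z_T\in B\mid T\ge t)\ge3/4\tag{2}$$
*for every integer $t\ge0$ with $\mathbf P(T\ge t)>0$. Put $V=Z_1\cdots Z_T$ and $D=BB^{-1}(A\cup\{1\})$. Then $\mathbf P(V\notin D^r)\le3^{-r}$ for all integers $r\ge0$, and*
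$$H(V)\le3\log|B|+\tfrac32\log(2|A|+2).$$
*If $T$ is geometric, (2) reduces to $\mathbf P(V\in B)\ge3/4$.*

**Proof of Lemma 5.**

Let $\sigma$ be the first $t$ for which $Z_1\cdots Z_t\notin BB^{-1}$. Note that $\sigma\ge1$. Given $\sigma=t\le T$, the remainder $V'=Z_{t+1}\cdots Z_T$ has the conditional law that appears in (2). On this event, $V$ and $V'$ cannot both lie in $B$. Hence
$$\tfrac34\mathbf P(\sigma\le T)\le\mathbf P(V\notin B)\le\tfrac14 .$$

We now use induction on $r$, simultaneously for all $T$ that satisfy (2). The case $r=0$ is trivial. Let $r\ge1$. If $\sigma>T$, then $V\in D\subseteq D^r$. If $\sigma=t\le T$, then $V\in DV'$, and the conditional law of $T-t$ again satisfies (2). Thus $\mathbf P(V\notin D^r)\le\frac13\cdot3^{-(r-1)}$.

Let $J$ be the smallest $r\ge1$ with $V\in D^r$. Then $\mathbf EJ\le3/2$. Comparison with the distribution $(2^{-r})_{r\ge1}$ gives $H(J)\le\mathbf EJ\log2$. Therefore
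$$H(V)\le H(J)+\mathbf EJ\log|D|\le\tfrac32\log(2|D|).$$
Finally, $|D|\le|B|^2(|A|+1)$. ■

**Proof of Lemma 1.**

Let $L_s$ be the rate operator at time $s$. With $\tau=1-s\in[1/2,1]$, define
$$R_s=(1-\tau L_s)^{-1},\qquad Y_s=\frac{R_s-1}{\tau}=L_sR_s.$$
Thus $R_s$ is the resolvent of the current pool with all weights multiplied by $\tau$, and $\|Y_s\|\le4$. The output of SEGMENT$(k)$ has law $\mathbf ER_{1/2}=1+\frac12\mathbf EY_{1/2}$, while $Q_k=1+\frac12Y_0$. The distance to be estimated is therefore
$$\tfrac14\|\mathbf EY_{1/2}-Y_0\|.\tag{3}$$

*The drift.* We drop the subscript $s$. Between jumps, $dY/ds=-RL^2R$. The merge $(i,j)$ changes $Y$ by $(R^{ij}-R)/\tau$, where $R^{ij}=(1-\tau L-\tau\Delta_{ij})^{-1}$. By (1), the drift of $Y$ is
$$\Phi=\frac1\tau\sum_{i,j}\rho_{ij}\left(R^{ij}-R-\tau R\Delta_{ij}R\right).$$
Apply Lemmas 4 and 3 to the pool with weights $\tau w_i$. Since $\rho_{ij}\eta_{ij}^2\le w_iw_j\max_lw_l$, we get
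$$\|\Phi\|\le\frac{5\max_lw_l}{\tau}\left(\sum_i\tau w_ia(x_i)^2\right)\left(\sum_j\tau w_jb(x_j)^2\right)\le\frac{320\,(W+1)\,H(R)^2}{M}.$$

Let $\sigma\le1/2$ be any stopping time such that $H(R_s)\le K$ for $s<\sigma$. The jump rates are bounded, and so are $Y$ and its time derivative. Dynkin's formula and Lemma 2 then give
$$\|\mathbf EY_\sigma-Y_0\|\le\mathbf E\int_0^\sigma\|\Phi_s\|\,ds\le\beta:=\frac{640K^2\lambda}{M}.\tag{4}$$

*A set that carries $R_0$.* The sequence $H(S_j)$ is nondecreasing and subadditive, so $H(S_j)\le(1+j/n)h$. A geometric random variable with mean $k$ has entropy at most $\log(k+1)+1\le2\lambda$. Hence
$$H(R_0)\le H_0:=2h+2\lambda.$$
The set $B_0=\{x:R_0(x)\ge e^{-4H_0}\}$ has at most $e^{4H_0}$ elements, and $R_0(B_0)\ge3/4$ by Markov's inequality. The first part of Lemma 5 provides a nonrandom set $B$, containing the identity, for which
$$R_0(B^c)\le3^{-r},\qquad\log|B|\le r\left(8H_0+\log(m+1)\right).$$
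By the second part of Lemma 5, applied to the current pool, $R_s(B^c)<1/4$ implies $H(R_s)\le K$.

*Stopping.* Let $\mathcal E$ be the event that $R_s(B^c)\ge1/4$ for some $s\le1/2$. Let $\sigma$ be the first such time, with $\sigma=1/2$ outside $\mathcal E$. Then (4) applies to $\sigma$. On $\mathcal E$, right continuity gives $R_\sigma(B^c)\ge1/4$. Since $B$ contains the identity, $Y_s(B^c)\ge R_s(B^c)\ge0$ for all $s$. Thus
$$\tfrac14\mathbf P(\mathcal E)\le\mathbf EY_\sigma(B^c)\le3^{-r}+\beta.$$
Outside $\mathcal E$ we have $Y_\sigma=Y_{1/2}$, so
$$\|\mathbf EY_{1/2}-Y_0\|\le\beta+8\,\mathbf P(\mathcal E)\le33\beta+32\cdot3^{-r}.$$
Substitution in (3) proves Lemma 1. ■

### LOWER BOUNDS.

Entropy bounds from below the expected number of random bits used by an exact generator (Knuth and Yao, 1976). Lemma 5 yields a similar bound for group operations that also holds for approximate generators. The method may be tailored to the group, and all its other computations are free.

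**Theorem 2.**

*Suppose that a randomized method builds its output from $1,g_1,\dots,g_m$ by multiplications and inversions, using $\kappa$ such operations on average. If the output is within total variation distance $1/8$ of $S_n$, then*
$$H(S_n)\le C(\kappa+1)\log(2mn)$$
*for an absolute constant $C$.*

**Proof of Theorem 2.**

Since $H(S_n)\le n\log m$, we may assume that $\kappa\le n$. Let $t=\lfloor8\kappa\rfloor$, and let $B_0$ be the set of elements that can be built in at most $t$ operations. There are at most $(m+t+1)^2$ choices for each operation, so $|B_0|\le(m+t+1)^{2t+1}$. By Markov's inequality, the output lies in $B_0$ with probability at least $7/8$. Hence $\mathbf P(S_n\in B_0)\ge3/4$.

For $0\le j\le n$, condition on $X_{j+1}\cdots X_n$. This shows that some translate of $B_0$ contains $S_j$ with probability at least $3/4$. The union $B$ of these $n+1$ translates satisfies (2) with $T=n$. By Lemma 5,
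$$H(S_n)\le3(2t+1)\log(m+t+1)+3\log(n+1)+\tfrac32\log(2m+2).$$
The theorem follows because $m+t+1\le10mn$. ■

Call a generator *blind* if, from $p_1,\dots,p_m,n,h,\varepsilon$ alone, it chooses at random a finite sequence of multiplications and an output. Each multiplication is applied to two earlier results or starting elements $1,g_1,\dots,g_m$. The error must be at most $\varepsilon$ for every group and all $g_i$'s with $H(S_n)\le h$. Our generator is blind.

**Theorem 3.**

*Let $a,b\ge0$ and $C$ be constants. Suppose that a blind generator uses on average at most $C(m+h^a\varepsilon^{-b})\Lambda^C$ multiplications on all inputs with $h\ge1$. Then $a\ge2$ and $b\ge1$.*

In particular, no exact blind generator has cost $(m+h^a)$ times a power of $\log(mn)$.

**Proof of Theorem 3.**

Let $k,\ell,m$ be positive integers with $k\ge24\log m$ and $2k\le\ell\le\sqrt m$. These conditions force $m>3072$. Put
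$$n=km,\qquad p_i=\frac1m,\qquad h=\ell k\log\ell+\log(n+1),\qquad\varepsilon=\frac{\ell^2}{1024m},\qquad j=\lceil2\log_2m\rceil.$$
We claim that the expected number of multiplications on this input exceeds $n/(128j)$.

A blind generator produces a random word $\omega$ in the letters $1,\dots,m$. For a set $F$ of $\ell$ letters, take $G$ to be the free group on $F$, and send the other letters to the identity. The output is then the word $\omega_F$ obtained by deleting the letters outside $F$. The true product $S_n$ is a word of binomial $(n,\ell/m)$ length with iid uniform letters. Its entropy is at most $h$, so $\omega_F$ must be within distance $\varepsilon$ of it.

Call a letter *regular* in a word if it occurs between $k/2$ and $2k$ times. A *bigram* is an ordered pair of adjacent letters. Let $\mathcal A_F$ be the set of words in which some letter of $F$ is irregular, or some bigram has $j$ disjoint occurrences.

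By Chernoff's bound, a given letter of $F$ is irregular in $S_n$ with probability at most $2e^{-k/8}\le2m^{-3}$. The expected number of sets of $j$ positions in $S_n$ is at most $(\ell k)^j$. Hence
$$\mathbf P(S_n\in\mathcal A_F)\le2\ell m^{-3}+\ell^2(\ell k)^j\ell^{-2j}\le3\ell^2/m^2.$$
It follows that, for every $F$,
$$\mathbf P(\omega_F\in\mathcal A_F)\le\frac{3\ell^2}{m^2}+\varepsilon<\frac{\ell^2}{512m}.\tag{5}$$

Suppose that the claim fails. Each letter is irregular in $\omega$ with probability at most $2m^{-3}+\varepsilon\le1/8$. Two applications of Markov's inequality show that, with probability at least $1/2$, there are at least $m/2$ regular letters and at most $n/(32j)$ multiplications.

On this event, delete the irregular letters to obtain a word $\omega'$ of length at least $n/4$. The same multiplications build $\omega'$ if the irregular letters are replaced by the empty word. Each multiplication introduces at most one new bigram (compare Charikar et al., 2005). So the bigrams that occur fewer than $2j$ times account for at most $n/16$ positions. The others, which we call heavy, account for at least $n/8$ positions. Each heavy bigram has $j$ disjoint occurrences.

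A regular letter takes part in at most $4k$ bigram positions. A greedy choice thus yields $u=\lceil m/64\rceil$ heavy bigrams, no two of which share a letter. Since $2u\le m$, their letter sets can be enlarged to $u$ disjoint pairs of letters.

If $F$ contains one of these pairs, then $\omega_F\in\mathcal A_F$. Indeed, either $F$ has an irregular letter, or $\omega_F=\omega'_F$ retains all occurrences of the heavy bigram.

Now choose $F$ uniformly and independently of $\omega$. It contains a given pair with probability
$$q=\frac{\ell(\ell-1)}{m(m-1)}\in\left[\frac{\ell^2}{2m^2},\frac1m\right],$$
and it contains two given disjoint pairs with probability at most $q^2$. By Bonferroni's inequality, it contains one of the $u$ pairs with probability at least $uq/2\ge\ell^2/(256m)$. Thus $\mathbf P(\omega_F\in\mathcal A_F)\ge\ell^2/(512m)$. This contradicts (5) and proves the claim.

Fix $0<\gamma<1$ and an integer $d\ge2$. Take $k=\lceil\ell^\gamma\rceil$ and $m=\ell^d$, and let $\ell\to\infty$. The cost is at least $\ell^{d+\gamma-o(1)}$, which the term $m$ cannot cover. Since $h=\ell^{1+\gamma+o(1)}$, we must have
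$$a(1+\gamma)+b(d-2)\ge d+\gamma.$$
Taking $d=2$ and $\gamma\to0$ gives $a\ge2$. Taking $d\to\infty$ gives $b\ge1$. ■

Theorem 3 concerns bounds of the stated additive form. It does not exclude a bound such as $mh$, nor a faster method that inspects the group.

### AN EXTENSION TO DEPENDENT FACTORS.

Consider a Markov chain on $d$ states, described by a list of $m\ge d$ transitions. Each transition has an origin, a destination, a probability and a label in $G$. Several transitions may join the same two states.

**Theorem 4.**

*Let $G$ be finite, and let $h\ge\log|G|$ be given. For any such chain and any starting state, the pair consisting of the state after $n$ transitions and the ordered product of their labels can be generated to within total variation distance $\varepsilon\le1/2$ in expected time polynomial in $m$, $h$, $\log n$ and $1/\varepsilon$.*

**Proof of Theorem 4.**

Assume first that the chain is doubly stochastic. A *matching* is a set of transitions with exactly one leaving and one entering each state. As in the proof of the Birkhoff-von Neumann theorem, we repeatedly find a matching among the transitions of positive remaining probability, and subtract its smallest probability from all its members. This gives, in polynomial time, a distribution on at most $m$ matchings under which every transition is present with its given probability.

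A matching is a permutation of the states with a label attached to each state. Such objects form a group of order $d!\,|G|^d$, the wreath product, in which one multiplication costs $O(d)$ operations. If we follow the starting state through iid matchings, we obtain the chain and its labels. So Theorem 1 applies, with entropy bound $d(h+\log d)$.

A general chain is handled in stages. Suppose that $k$ transitions remain, and put $k'=\lceil k/2\rceil$, $\delta=\varepsilon/(3\lambda)$ and $\alpha=\delta/k$. We modify the chain so that, with probability $\alpha$, a move goes to a uniform state and carries the identity label. This changes the law of $k$ moves by at most $\delta$.

Let $\Pi$ and $\widetilde\Pi$ be the original and modified transition matrices, and let $u$ be the uniform row vector. The modified chain has the strictly positive stationary law
$$\pi=\alpha\sum_{t\ge0}(1-\alpha)^tu\Pi^t.$$
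Conditioning on the last uniform jump gives $\widetilde\Pi^t(i,j)\le(1-\alpha)^t\Pi^t(i,j)+\pi_j$. Therefore
$$\sum_{t<k'}\widetilde\Pi^t(i,j)\le(d/\alpha+k')\,\pi_j.\tag{6}$$

Next, we slow the chain down. At each tick, from state $i$, it makes a move with probability $\pi_i$, and otherwise stays idle with the identity label. The slowed chain is doubly stochastic, because $\pi\widetilde\Pi=\pi$. We run it in blocks of $k'$ ticks, and count the moves in each block with an extra label coordinate in the integers modulo $k+1$. The stage ends with the first block that brings the total number of moves to at least $k'$. That total is then at most $2k'-1\le k$.

By (6), the expected number of ticks needed for $k'$ moves from state $i$ is
$$\sum_{t<k'}\sum_j\frac{\widetilde\Pi^t(i,j)}{\pi_j}\le d\left(\frac d\alpha+k'\right)\le\frac{3d^2k'}{\delta}.$$
So the expected number of blocks is at most $4d^2/\delta$. We allow at most $v=\lceil4d^2/\delta^2\rceil$ blocks, and halt with an arbitrary output if they do not suffice. For exact blocks, this happens with probability at most $\delta$. Each block is generated with error $\delta/v$ by the first part of the proof.

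A stage is thus within distance $3\delta$ of an ideal stage, which uses the original transitions, the same idling probabilities, exact blocks and no limit on their number. An ideal stage runs the original chain up to a randomized stopping time between $k'$ and $k$. By the strong Markov property, at most $\lambda$ ideal stages produce the desired law exactly. The total error is at most $3\lambda\delta=\varepsilon$, and the total cost is polynomial. ■

### OTHER POSSIBLE METHODS.

One could try to replace the step distribution by an ordinary iid sample of size $M$, and then square and resample repeatedly. This already fails for steps $\pm1$ on the integers. The first sample typically has a mean of order $1/\sqrt M$, which shifts $S_n$ by more than its standard deviation unless $M$ is of order $n$. Merging avoids this difficulty, since it preserves $\sum_iw_i\phi(x_i)$ exactly for every homomorphism $\phi$ from $\Gamma$ to the reals.

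One could also try to remove the error $\varepsilon$ by rejection, with rare evaluations of the true probabilities, as in Devroye (1988). That approach needs pointwise bounds, which Lemma 1 does not provide. I do not know whether $S_n$ can be generated exactly, in every finite group, in expected time polynomial in $m$, $\log|G|$ and $\log n$. Nor do I know whether $h^2$ can be replaced by $h$ when $m$ is fixed. No attempt has been made to optimize the constants or the powers of $\Lambda$.

### REFERENCES.

D.J. Aldous, "Deterministic and stochastic models for coalescence (aggregation and coagulation): a review of the mean-field theory for probabilists," *Bernoulli*, vol. 5, pp. 3-48, 1999.

L. Babai, "Local expansion of vertex-transitive graphs and random generation in finite groups," *Proceedings of the 23rd ACM Symposium on Theory of Computing*, pp. 164-174, 1991.

I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions," *Annals of Probability*, vol. 43, pp. 2332-2373, 2015.

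A.S. Biswas, E. Pyne and R. Rubinfeld, "Local access to random walks," *Innovations in Theoretical Computer Science*, 2022. arXiv:2102.07740.

F. Celler, C.R. Leedham-Green, S.H. Murray, A.C. Niemeyer and E.A. O'Brien, "Generating random elements of a finite group," *Communications in Algebra*, vol. 23, pp. 4931-4948, 1995.

M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai and A. Shelat, "The smallest grammar problem," *IEEE Transactions on Information Theory*, vol. 51, pp. 2554-2576, 2005.

M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao and A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, 2018.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986.

L. Devroye, "Generating sums in constant average time," *Proceedings of the 1988 Winter Simulation Conference*, 1988.

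P. Diaconis and R. Hough, "Random walk on unipotent matrix groups," *Annales Scientifiques de l'École Normale Supérieure*, vol. 54, 2021. arXiv:1512.06304.

J.D. Dixon, "Generating random elements in finite groups," *Electronic Journal of Combinatorics*, vol. 15, R94, 2008.

A. Erschler and A. Karlsson, "Homomorphisms to $\mathbb R$ constructed from random walks," *Annales de l'Institut Fourier*, vol. 60, pp. 2095-2113, 2010.

J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Mathematica*, vol. 52, pp. 159-186, 1974.

D.E. Knuth and A.C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity*, ed. J.F. Traub, pp. 357-428, Academic Press, New York, 1976.

R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple," *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, 2016.

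M. Marcinkowski and P. Mizerka, "Sampling elements of a finite group: efficiency of the product replacement algorithm with an accumulator," arXiv:2512.18302, 2025.

S. Shima, K. Kusano, A. Kawano, T. Sugiyama and S. Kawahara, "The super-droplet method for the numerical simulation of clouds and precipitation," *Quarterly Journal of the Royal Meteorological Society*, vol. 135, pp. 1307-1320, 2009.
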